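# Maximum-Likelihood Flow Classifiers Can Fail Completely under Label Noise with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional flow combines one shared invertible map with one latent prior per class. Fetaya et al. (2020) found that such models classify poorly under maximum likelihood, that reweighting buys accuracy at a cost in likelihood, and that heavier-tailed priors do not help. We construct a problem where these effects occur with infinite data and an arbitrary diffeomorphism as the flow. Its inputs are Gaussian, its labels are noisy, and the Bayes classifier recovers the true class of every input.

As the number of classes $C$ grows, in sufficiently high dimension, the accuracy of maximum likelihood tends to zero. This holds when the priors range over all positive log-concave densities, over Gaussians with full, diagonal or shared covariance, or over products of Cauchy densities. For each family we find the optimal KL divergence to first order. It has order $\log C$ for shared-covariance Gaussian and Cauchy priors, and order $\log\log C$ for the others. The results are asymptotic and give no quantitative prediction for ten classes.

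## 1 Introduction

Fetaya et al. (2020) report that a conditional flow trained by maximum likelihood reaches only 56.8% accuracy on CIFAR10. They explain this by noting that a label carries at most $\log C$ nats, so ignoring it costs little. That explanation leaves room for a simple remedy: a sufficiently large and well-trained flow might eventually use those last few nats correctly.

We show that this remedy can fail. With unlimited capacity and exact knowledge of the distribution, likelihood can strictly prefer a classifier that is almost always wrong. We make three contributions.

**Failure at the Optimum** *Does an almost optimal likelihood imply a useful classifier?* Section 3.1 shows that it does not, even if the priors may be any positive log-concave densities. For these priors and for Gaussians, we determine the whole accuracy–likelihood frontier of our example to first order as $C\to\infty$.

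**Assessing Robust Priors** *Are Gaussian tails to blame?* Section 3.2 shows that, on our example and in high dimension, Cauchy priors with learned locations and scales have the same first-order loss as Gaussians with a shared covariance. Accuracy tends to zero for both.

**The Role of Reweighting** Section 4 shows that the reweighted loss of Fetaya et al. restores accuracy on the same example for Gaussian and log-concave priors. It necessarily gives up an unbounded amount of likelihood in doing so.

## 2 A Noisy Labeling Problem

**The Data** An input $X\in\mathbb R^d$ has a density. It determines an *object* $K\in[C]$ and a *background* $J\in[m]$, where $1\le m\le C$. These are independent and uniform, and are otherwise arbitrary measurable functions of $X$. The split into object and background is inspired by the BG-MNIST dataset of Fetaya et al.

Fix $a,b,\eta>0$ with $a+b+\eta=1$ and $a>\eta$. There are $C+m$ labels. An annotator chooses, independently of $X$, which of three answers to give:

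$$
Y=\begin{cases}
\text{the object }K&\text{with probability }a,\\
\text{a uniformly random object}&\text{with probability }b,\\
\text{the background }J&\text{with probability }\eta.
\end{cases}
$$

Call the joint law $p$. Its Bayes classifier outputs $K$ on every input. The noise rates $b,\eta$ can be arbitrarily small constants. When $m=\eta C/(1-\eta)$, all labels are equally frequent.

**The Model** A *flow* is any $C^1$ diffeomorphism $f$ of $\mathbb R^d$. A model is

$$q(x,y)=w_y\,q_y(f(x))\,|\det Df(x)|,$$

where the priors $q_y$ are everywhere positive densities and $w_y$ is the true frequency of label $y$. We write $q_k$ for object priors and $q'_j$ for background priors. Maximum likelihood minimizes $\mathrm{KL}(p\|q)$. Accuracy is measured against the true object, with any rule for ties:

$$\mathrm{acc}(q)=\Pr\big[\arg\max_y q(y|X)=K\big].$$

Put $L=\log C$ and $\Lambda=\log\log C$. Asymptotics are for $C\to\infty$, with constants depending only on $a,b,\eta$. Our lower bounds hold for every input density and every dimension. Our constructions use *Gaussian inputs*, meaning $X\sim N(0,I_d)$ with $d>2C$.

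**Why Capacity Cannot Help** The ratio $p(x|Y=k)/p(x)$ has two plateaus. It is of order $C$ on the true members of class $k$, and of order one elsewhere. A shared flow preserves likelihood ratios, so the priors must supply both plateaus themselves. We prove that the ratio of two log-concave densities cannot do this, so the model underweights the true object.

A background label never appears outside its own region and needs only one plateau. It can be fitted well, and it ends up outranking the object.

## 3 Likelihood Prefers the Wrong Classifier

### 3.1 Log-Concave Priors Must Pay for Accuracy

**Proposition 1.** *Every model with log-concave priors satisfies*

$$\mathrm{KL}(p\|q)\ge\big(a+\eta\,\mathrm{acc}(q)\big)\Lambda-O(\log\Lambda).\tag{1}$$

*If the priors are Gaussian, with arbitrary means and covariances, then*

$$\mathrm{KL}(p\|q)\ge\big(a+b/2+\eta\,\mathrm{acc}(q)\big)\Lambda-O(\log\Lambda).\tag{2}$$

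*For Gaussian inputs, both bounds are tight. For each fixed $\alpha\in[0,1]$, accuracy at least $\alpha-o(1)$ is attained with divergence $(a+\eta\alpha+o(1))\Lambda$ by log-concave priors, and with divergence $(a+b/2+\eta\alpha+o(1))\Lambda$ by diagonal Gaussians.*

On these frontiers, likelihood improves as accuracy falls, and it is best at accuracy zero. The main tool is a dimension-free anti-concentration inequality for log-concave likelihood ratios (Lemma 2).

### 3.2 Heavy Tails Do Not Help

Fetaya et al. suspected that Gaussian tails penalize confident mistakes too strongly. They tried Laplace and Cauchy priors and saw no significant change. On our example, Cauchy priors are asymptotically worse than diagonal Gaussians.

**Proposition 2.** *Suppose the priors are Gaussians with a shared covariance, or products of one-dimensional Cauchy densities with arbitrary locations and scales. For every $C\ge2$,*

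$$\mathrm{KL}(p\|q)\ge\frac{b\,\big(a+b\eta\,\mathrm{acc}(q)\big)}{a+b}\,L-4.\tag{3}$$

*For Gaussian inputs, each family attains divergence $\big(\frac{ab}{a+b}+o(1)\big)L$. In the Cauchy case this requires $d$ to be sufficiently large in terms of $C$.*

### 3.3 Consequences for Maximum Likelihood

**Proposition 3.** *Take Gaussian inputs, with $d$ as in Proposition 2 for Cauchy priors. The infimum of $\mathrm{KL}(p\|q)$ over flows and priors is, up to a factor $1+o(1)$:*

| Prior family | Optimal divergence |
|---|---|
| All positive log-concave densities | $a\log\log C$ |
| Gaussian, full or diagonal covariances | $(a+b/2)\log\log C$ |
| Gaussian, shared covariance | $\frac{ab}{a+b}\log C$ |
| Product Cauchy | $\frac{ab}{a+b}\log C$ |

*In each family, every sequence of models within a factor $1+o(1)$ of the infimum has accuracy tending to zero. For product Laplace priors with learned locations and scales, every such sequence has accuracy at most $b/\eta+o(1)$.*

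*Proof.* Compare the upper and lower bounds in Propositions 1 and 2, taking $\alpha=0$. For Laplace priors, Appendix D gives divergence $(a+b)\Lambda+O(1)$, and (1) applies. ∎

The Laplace conclusion is weaker because we do not determine that family's optimal constant.

## 4 Reweighting Restores Accuracy

Consider the objective

$$\mathcal J_\lambda(q)=\mathrm{KL}\big(p(x)\|q(x)\big)+\lambda\,\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\|q(\cdot|X)\big).$$

Maximum likelihood is the case $\lambda=1$. The loss $-\log q(x|y)/d-\log q(y|x)$ used by Fetaya et al. is equivalent to $\lambda=d+1$.

**Proposition 4.** *Take Gaussian inputs, $\lambda\ge1$, and a prior family containing the Gaussians with identity covariance. Every model with $\mathcal J_\lambda\le\inf\mathcal J_\lambda+1$ satisfies*

$$\mathrm{acc}(q)\ge1-O\big(\log(C\lambda)/\sqrt\lambda\big).$$

With $\lambda=d+1$, accuracy therefore tends to one. By Propositions 1 and 2, the divergence of the reweighted model exceeds its family's optimum by at least $(\eta-o(1))\Lambda$ in the first two rows of the table. In the third row the excess is at least $\big(\frac{b^2\eta}{a+b}-o(1)\big)L$.

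## 5 Related Work

The closest work is Fetaya et al. (2020). Their counterexample is a hand-picked model that is close to the data but vulnerable to attack. Their evidence on accuracy, reweighting and robust priors is experimental. Ardizzone et al. (2020) also describe the collapse of class centers under the likelihood loss. They and Izmailov et al. (2020) use Gaussian priors with a shared covariance.

Known limitations of flows usually come from restricting the map. Examples are restrictions on depth (Koehler et al., 2021), volume change (Draxler et al., 2024) and gradient size (Tam et al., 2026). Our bounds allow every flow and follow only from sharing it across classes.

It is classical that misspecification can harm likelihood-based classifiers (Ng and Jordan, 2001; Grünwald and Langford, 2007). Long and Servedio (2010) show that label noise defeats convex potential boosters. Those results concern restricted sets of predictors, whereas our feature map is arbitrary and the priors in (1) are nonparametric.

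Using localization to prove anti-concentration follows Carbery and Wright (2001), who treated polynomials. The complex parametrization of Cauchy laws is developed by McCullagh (1996), and Nielsen and Okamura (2023) showed that their KL divergence is a squared Hilbert distance. We combine this geometry with the Lebedev–Milin inequality.

## 6 Conclusion

More data, larger flows and better optimization cannot by themselves guarantee a good generative classifier. With many classes and a small amount of label noise, the likelihood optimum itself can be almost always wrong.

The convergence is slow, so we do not claim that this mechanism accounts for the CIFAR10 measurements. Mixture priors, including label smoothing, and the split prior of Fetaya et al. are outside our lower bounds.

## A Decomposing the Likelihood

Let $r$ be the density of $Z=f(X)$, and let $g=\prod_{k=1}^Cq_k^{1/C}$. Define

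$$U=\log\frac{C\,r(Z)}{q_K(Z)},\qquad B=\log\frac{r(Z)}{g(Z)},\qquad W=\log\frac{m\,r(Z)}{q'_J(Z)}.$$

We write $T^+$ and $T^-$ for the positive and negative parts of $T$.

**Lemma 1.**

1. *$\mathrm{KL}(p\|q)=a\,\mathbb EU+b\,\mathbb EB+\eta\,\mathbb EW-\Delta$, where $\Delta\in[0,\log2]$ does not depend on the model.*
2. *Each $T\in\{U,B,W\}$ has $\mathbb Ee^{-T}\le1$. Hence $\mathbb ET\ge0$ and $\mathbb ET^-\le1$.*
3. *If the model predicts $K$, then $W\ge U+\log\eta$.*
4. *For any positive function $P$ and any $\tau>0$, the variable $V=\log(r/P)(Z)$ satisfies*
$$\mathbb E\big[e^{\tau(L+V)-(1+\tau)U}\,\big|\,K=k\big]\le\int q_k^{1+\tau}P^{-\tau}.$$

*Proof.* The Jacobians cancel, so $\mathrm{KL}(p\|q)=I(X;Y)+\mathbb E\log(r/q_Y)(Z)$. The second term equals

$$a(\mathbb EU-L)+b\,\mathbb EB+\eta(\mathbb EW-\log m).$$

Let $M$ record which of the three answers the annotator chose. Then $I(X;Y,M)=aL+\eta\log m$. Given $Y$, the variable $M$ has at most two possible values. Thus $\Delta=I(X;M|Y)\le\log2$, proving part 1.

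Given $K=k$, the density of $Z$ is $Cr\mathbf 1_{K=k}$. Given $J=j$, it is $mr\mathbf 1_{J=j}$. Also $\int g\le1$ by the AM–GM inequality. Direct substitution gives parts 2 and 4.

Predicting $K$ requires $(1-\eta)q_K(Z)/C\ge\eta\,q'_J(Z)/m$, which gives part 3. ∎

## B Lower Bounds for Log-Concave Priors

We use the localization lemma of Lovász and Simonovits (1993). Suppose $h_1,h_2$ are lower semicontinuous and integrable on $\mathbb R^d$, with positive integrals. Then there are a segment $x_u=(1-u)x_0+ux_1$ and an affine function $l\ge0$ on $[0,1]$ such that $\int_0^1l(u)^{d-1}h_i(x_u)\,du>0$ for $i=1,2$.

**Lemma 2.** *Let $P,Q$ be positive log-concave probability densities on $\mathbb R^d$, and let $\ell=\log(Q/P)$. If $H\ge2\,\mathrm{KL}(P\|Q)+2$, $t>H+1$ and $w>0$, then*

$$Q(t<\ell<t+w)\le e^{-H}+\frac{(H+1)(H+w)}{t-H-1}.$$

*Proof.* The sets $S=\{\ell<1\}$ and $T=\{t<\ell<t+w\}$ are open. Markov's inequality gives $P(S)\ge1-1/e>1/2$. Data processing gives

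$$\mathrm{KL}(P\|Q)\ge P(S)\log\frac1{Q(S)}-\log2,$$

so $Q(S)>e^{-H}$.

Take any $\delta<Q(T)$, and apply localization to $Q\cdot(\mathbf 1_S-e^{-H})$ and $Q\cdot(\mathbf 1_T-\delta)$. We obtain a probability density $\rho\propto l^{d-1}Q$ on a segment, with $\rho(S)>e^{-H}$ and $\rho(T)>\delta$. Both $\rho$ and $\rho e^{-\ell}\propto l^{d-1}P$ are log-concave.

Reparametrize affinely so that $\max\rho=\rho(0)=1$. Let $I$ be the interval $\{\rho\ge e^{-H}\}$. If its right endpoint is $c>0$, log-concavity gives $\rho(u)\ge e^{-Hu/c}$ on $[0,c]$ and $\rho(u)\le e^{-Hu/c}$ beyond $c$. The mass of $[0,c]$ is thus at least $c(1-e^{-H})/H$, and the mass beyond it is at most $ce^{-H}/H$. The left side is the same. Therefore

$$|I|\le\frac H{1-e^{-H}}\le H+1,\qquad\rho(I^c)\le e^{-H}.$$

In particular, there is a point $u_0\in I\cap S$.

The function $\varphi=\ell-\log\rho$ is convex on $I$. It is less than $H+1$ at $u_0$, and it lies in $(t,t+w+H)$ on $T\cap I$. For $u_0<u<u'$ with $u,u'\in T\cap I$, convexity gives

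$$u'-u\le(u-u_0)\frac{\varphi(u')-\varphi(u)}{\varphi(u)-\varphi(u_0)}\le(u-u_0)\frac{H+w}{t-H-1}.$$

Adding the corresponding bound to the left of $u_0$ gives $|T\cap I|\le|I|(H+w)/(t-H-1)$. Since $\rho\le1$, we have $\delta<\rho(T)\le e^{-H}+|T\cap I|$. Let $\delta$ increase to $Q(T)$. ∎

**Lemma 3.** *Let $P,Q$ be Gaussian, $\beta=\mathrm{KL}(P\|Q)$ and $\tau=\frac12e^{-2\beta-1}$. Then $\int Q^{1+\tau}P^{-\tau}\le e^{2\beta}$.*

*Proof.* After an affine change of variables, $P=N(0,I)$ and $Q$ is a product. Put $\psi(s)=s-1-\log s$. A factor $N(\mu,1/s)$ contributes $\psi(s)+s\mu^2$ to $2\beta$. Hence $s\ge e^{-2\beta-1}$ and $\tau\le\frac12\min(s,1)$.

Let $x=1-1/s$, so that $\tau x\ge-1/2$. The factor's contribution to the logarithm of the integral is

$$\frac\tau2\log s-\frac12\log(1+\tau x)+\frac{\tau(1+\tau)\mu^2}{2(1+\tau x)}\le\frac\tau2\psi(1/s)+\frac{\tau^2x^2}2+s\mu^2.$$

Here we used $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$.

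If $s\le1$, then $\psi(1/s)\le(1-s)^2/s$, so the first two terms on the right total at most $\frac38(1-s)^2\le\psi(s)$. If $s\ge1$, they total at most $\psi(s)$ because $x^2/2\le\psi(1/s)\le\psi(s)$. Summing over the factors finishes the proof. ∎

**Proof of (1) and (2).** We may assume that $C$ is large and $\mathrm{KL}(p\|q)\le2\Lambda$. Let $P=g/\int g$, which is positive and log-concave. Put $V=\log(r/P)(Z)$ and $\beta_k=\mathrm{KL}(P\|q_k)$. Then $\mathbb Ee^{-V}\le1$ and $\mathbb E\beta_K=-\log\int g$, so

$$\mathbb EB=\mathbb EV+\mathbb E\beta_K.$$

By Lemma 1, the variables $|U|$, $|V|$ and $\beta_K$ have mean $O(\Lambda)$. The event $G$ that all three are at most $\Lambda^2$ therefore has probability $1-O(1/\Lambda)$.

Write $\ell_k=\log(q_k/P)$. On $G$ we have $|\ell_K(Z)-L|=|V-U|<3\Lambda^2$. For each $k$ with $\beta_k\le\Lambda^2$, Lemma 2 with $H=3\Lambda^2$ gives

$$q_k\big(|\ell_k-L|<3\Lambda^2\big)=O(\Lambda^4/L).$$

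Set $u=\Lambda-5\log\Lambda$. Wherever $U\le u$, the density of $Z$ given $K=k$ is at most $e^uq_k=Lq_k/\Lambda^5$. Consequently

$$\Pr[U\le u]\le\Pr[G^c]+\frac L{\Lambda^5}\,O(\Lambda^4/L)=O(1/\Lambda).$$

Parts 2 and 3 of Lemma 1 now give

$$\mathbb EU\ge\Lambda-O(\log\Lambda),\qquad\mathbb EW\ge\big(\mathrm{acc}(q)-O(1/\Lambda)\big)(u+\log\eta)-1.$$

Together with $\mathbb EB\ge0$, this proves (1).

If the priors are Gaussian, so is $P$. Put $\tau_k=\frac12e^{-2\beta_k-1}$. By part 4 of Lemma 1, Lemma 3 and Markov's inequality,

$$\tau_K(L+V)\le(1+\tau_K)U+2\beta_K+\log\Lambda$$

with probability at least $1-1/\Lambda$. On $G$ this forces $\tau_K=O(\Lambda^2/L)$, and hence $\beta_K\ge\Lambda/2-O(\log\Lambda)$. Thus $\mathbb EB\ge\mathbb E\beta_K\ge\Lambda/2-O(\log\Lambda)$, proving (2). ∎

## C Lower Bound for Shared Covariance and Cauchy Priors

We use the first Lebedev–Milin inequality (Duren, 1983, Chapter 5). If $h(z)=\sum_{n\ge1}h_nz^n$ is analytic in a neighborhood of the closed unit disk, then

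$$\frac1{2\pi}\int_0^{2\pi}\big|e^{h(e^{i\theta})}\big|^2d\theta\le\exp\sum_{n\ge1}n|h_n|^2.$$

**Lemma 4.** *For priors as in Proposition 2, there are vectors $v_1,\dots,v_C$ in a Hilbert space, with $\sum_kv_k=0$, such that all real $t_k$ with $\sum_kt_k=1$ satisfy*

$$\log\int\prod_kq_k^{t_k}\le\Big\|\sum_kt_kv_k\Big\|^2-\sum_kt_k\|v_k\|^2.$$

*Proof.* Translating all the $v_k$ leaves the right side unchanged, so we may center them afterwards. For $q_k=N(\mu_k,\Sigma)$, equality holds with $v_k=\Sigma^{-1/2}\mu_k/\sqrt2$.

For Cauchy products, direct sums reduce the claim to one dimension. Since $\sum_kt_k=1$, the integral is invariant under a common change of variables. The Cayley transform sends $q_k$ to a Poisson kernel

$$\frac{1-|\omega_k|^2}{|1-\omega_ke^{i\theta}|^2}\,\frac{d\theta}{2\pi},\qquad|\omega_k|<1.$$

Put $v_k=(\omega_k^n/\sqrt n)_{n\ge1}$, so that $\|v_k\|^2=-\log(1-|\omega_k|^2)$. Let $h(z)=-\sum_kt_k\log(1-\omega_kz)$. The integrand is $e^{-\sum_kt_k\|v_k\|^2}|e^h|^2$, and $\sum_nn|h_n|^2=\|\sum_kt_kv_k\|^2$. The Lebedev–Milin inequality gives the claim. ∎

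**Proof of (3).** Put $\delta_k=\|v_k\|^2$, $P=g\,e^{\mathbb E\delta_K}$ and $V=\log(r/P)(Z)$. Lemma 4 gives, for every $\tau>0$,

$$\int P\le1,\qquad\int q_k^{1+\tau}P^{-\tau}\le e^{\tau(1+\tau)\delta_k}.$$

Thus $\mathbb EV^-\le1$ and $\mathbb EB=\mathbb EV+\mathbb E\delta_K\ge\mathbb E\delta_K$.

For $c\in\{a,a+\eta\}$, take $\tau=b/c$ and define

$$F_c=\tau(L+V)-(1+\tau)U-\tau(1+\tau)\delta_K.$$

Part 4 of Lemma 1 gives $\mathbb Ee^{F_c}\le1$, so $\mathbb EF_c^+\le1$. Let $\kappa(c)=bc/(b+c)\le1/4$. Rearranging the definition gives

$$cU+b\delta_K=\kappa(c)(L+V)-\frac{c^2}{b+c}F_c\ge\kappa(c)L-\tfrac14V^--F_c^+.$$

When the model predicts $K$, use $c=a+\eta$ and $W\ge U+\log\eta$. Otherwise use $c=a$ and $W\ge-W^-$. Taking expectations and writing $A=\mathrm{acc}(q)$, we get

$$\mathrm{KL}(p\|q)\ge\big[(1-A)\kappa(a)+A\kappa(a+\eta)\big]L-\Big(\tfrac94+\eta+\eta\log\tfrac1\eta+\log2\Big).$$

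The subtracted constant is less than 4 because $\eta<1/2$. Finally, $\kappa(a+\eta)-\kappa(a)=b^2\eta/(a+b)$. ∎

## D Matching Constructions

Brenier and Gangbo (2003) show that, for $d\ge2$, every measure-preserving map of $[0,1]^d$ is an $L^2$ limit of volume-preserving diffeomorphisms of the cube.

**Lemma 5.** *Take Gaussian inputs and put $T=(K,J)$. Let $(Z,T')$ be any pair such that $T'$ has the law of $T$ and $Z$ has the law of some flow applied to $X$. There are flows $f_n$, with $f_n(X)$ distributed exactly as $Z$, such that*

$$\mathbb Eh(f_n(X),T)\to\mathbb Eh(Z,T')$$

*whenever $h(Z,t)$ is integrable for every $t$.*

*Proof.* Use diffeomorphisms to make both $X$ and $Z$ uniform on the open cube. Divide it into cubes $R$ of side $1/n$, and split each $R$ into pieces of volume $\Pr[Z\in R,T'=t]$. The pieces indexed by $t$ have total volume $\Pr[T=t]$.

By the isomorphism theorem for atomless standard measure spaces, some measure-preserving map $S_n$ sends each set $\{T=t\}$ into its pieces, up to null sets. Then $(S_n(X),T)\to(Z,T')$ in law. This remains true after replacing $S_n$ by a volume-preserving diffeomorphism within $L^2$ distance $1/n$. The first marginal is fixed, so convergence extends from bounded continuous functions to integrable ones. ∎

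The hypothesis on $Z$ holds for products of positive continuous densities, using coordinatewise quantile maps. It holds for finite Gaussian mixtures using the Knothe–Rosenblatt map. It is therefore enough to specify the priors and the law of $(Z,K,J)$. Unused coordinates receive the same standard density in $Z$ and in every prior.

**Proof of tightness in Proposition 1, and the Laplace construction.** We use three independent groups of coordinates.

*Objects.* Draw $z_1,\dots,z_C$ independently from a density $P_1$, and let $K$ maximize $|z_k|$. Object prior $k$ uses a density $Q_1$ in coordinate $k$ and $P_1$ in the others. Background priors use $P_1$ throughout this group.

With $\ell=\log(Q_1/P_1)$, the group contributes $L-\ell(z_K)$ to $U$ and $\mathrm{KL}(P_1\|Q_1)$ to $\mathbb EB$. We choose:

| Family | $P_1$ | $Q_1$ | $\ell(z)$ | $\mathrm{KL}(P_1\Vert Q_1)$ |
|---|---|---|---|---|
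| Log-concave | $\propto e^{-L(\lvert z\rvert-1)^+}$ | Laplace, scale 1 | $L(\lvert z\rvert-1)^+-\lvert z\rvert+\log(1+1/L)$ | $O(1)$ |
| Gaussian | $N(0,1)$ | $N(0,L)$ | $(1-1/L)z^2/2-\Lambda/2$ | $\Lambda/2+O(1)$ |
| Laplace | scale 1 | scale $L$ | $(1-1/L)\lvert z\rvert-\Lambda$ | $\Lambda+O(1)$ |

In the three rows, the variables $L(|z|-1)^+$, $z^2/2$ and $|z|$ have tails $e^{-x}/(L+1)$, $\Theta(e^{-x}/\sqrt{1+x})$ and $e^{-x}$, respectively. Their maxima over $C$ draws are therefore $L-\Lambda$, $L-\Lambda/2$ and $L$, up to errors of bounded expected magnitude. In every row it follows that

$$\mathbb E\,|L-\ell(z_K)-\Lambda|=O(1).$$

*Backgrounds.* Draw $v\sim N(0,1)$, and let $J$ be its bin among $m$ equally likely intervals. Object priors use a standard Gaussian in this coordinate. Background prior $j$ uses the Gaussian with the mean and variance of bin $j$. For the Laplace family, use Laplace densities in both places.

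The density within a bin is log-concave, so its maximum is $O(1/\sigma)$, where $\sigma$ is its standard deviation. Its divergence from the matched prior is thus $O(1)$. This coordinate contributes $O(1)$ to each of $\mathbb EU$, $\mathbb EB$ and $\mathbb EW$.

By Lemma 1, these two groups give divergences $a\Lambda$, $(a+b/2)\Lambda$ and $(a+b)\Lambda$, up to $O(1)$. This settles the case $\alpha=0$ and the Laplace construction.

*Accuracy.* For $\alpha>0$ and the first two families, add a coordinate

$$u\sim(1-\alpha)N(0,1)+\alpha N(\mu,1),\qquad\mu=\sqrt{2\Lambda}+\Lambda^{1/4}.$$

Object priors use $N(0,\Lambda)$ here, and background priors use $N(0,1)$. By convexity of KL, this adds $O(\log\Lambda)$ to $\mathbb EU$ and $\mathbb EB$. It adds at most $\alpha\mu^2/2=(\alpha+o(1))\Lambda$ to $\mathbb EW$.

With probability $1-o(1)$, the value $\ell(z_K)$ exceeds every other $\ell(z_k)$, so $K$ beats all other objects. In the coordinate $v$, the average background density divided by the standard Gaussian density has mean one. Hence, when $u$ comes from $N(\mu,1)$, the total posterior of all backgrounds divided by that of $K$ is at most

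$$\exp\big(\Lambda-u^2/2+O_{\mathbb P}(\log\Lambda)\big).$$

This tends to zero in probability, so the accuracy is at least $\alpha-o(1)$. ∎

**Proof of tightness in Proposition 2.** Let $Z$ be standard Gaussian. Let $K$ index the largest of its first $C$ coordinates, and $J$ the largest of the next $m$. Use priors with identity covariance and means

$$\frac{a\sqrt{2L}}{a+b}\,e_k\quad\text{for objects},\qquad\sqrt{2\log m}\,e_{C+j}\quad\text{for backgrounds}.$$

The expected maximum of $n$ standard Gaussians is $(1+o(1))\sqrt{2\log n}$. Uniformly in $m\le C$, this gives

$$\mathbb EU=\frac{b^2L}{(a+b)^2}+o(L),\qquad\mathbb EB=\frac{a^2L}{(a+b)^2},\qquad\mathbb EW=o(L).$$

Lemma 1 gives the claimed divergence.

For Cauchy priors, replace each of these coordinates by a block of $N$ standard Cauchy coordinates. Replace a shift $s$ by a shift $h=s\sqrt{2/N}$ in every coordinate of the block. Let $K$ and $J$ maximize the block log-likelihood ratios in their groups.

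Each coordinate's log-ratio is bounded in magnitude by $h$, has mean $-(1+o(1))h^2/4$, and has variance $(1+o(1))h^2/2$. As $N\to\infty$, the block log-ratio converges in law to $N(-s^2/2,s^2)$, with bounded second moments. For fixed $C$ and $m$, the three expectations therefore converge to their Gaussian values. ∎

## E Reweighting

**Proof of Proposition 4.** Use coordinates $0,\dots,C+m$ and a parameter $s>0$. Give object $k$ the prior $N(s(e_0+e_k),I)$ and background $j$ the prior $N(se_{C+j},I)$. Given $(K,J)$, let $Z=v/s+\varepsilon$, where $\varepsilon\sim N(0,I)$ and $v$ is zero except for

$$v_0=\log\lambda,\qquad v_K=\log(1+aC/b),\qquad v_{C+J}=\log\frac{\lambda m(1-\eta)}b.$$

For a label with prior mean $\mu_y$, put $\xi_y=\exp(\langle\mu_y,\varepsilon\rangle-\|\mu_y\|^2/2)$. Then $\mathbb E\xi_y=1$ and $\mathbb E\log\xi_y\ge-s^2$.

Up to a common factor, the score $w_yq_y(Z)$ equals $p(y|K,J)\,\xi_y$ for every object and for the true background. The scores of the remaining backgrounds have total expectation at most $1/\lambda$. By Jensen's inequality, the expected conditional divergence is at most $s^2+1/\lambda$.

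Put $R=\log(C\lambda)$. The latent mixture is at least $w_1q_1$, so convexity bounds the marginal divergence by $O(R^2/s^2+s^2+R)$. Choosing $s^2=R/\sqrt\lambda$ and applying Lemma 5 gives

$$\inf\mathcal J_\lambda=O(R\sqrt\lambda).$$

Any model within 1 of this infimum has expected conditional divergence $O(R/\sqrt\lambda)$. The true posterior of $K$ exceeds that of every other label by at least $a-\eta$. By Pinsker's inequality, each input on which the model does not predict $K$ has conditional divergence at least $(a-\eta)^2/2$. Markov's inequality completes the proof. ∎
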